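# Personalized Promotions with a Random Shadow Price: Hardness and Memory Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baek, Ma, and Mitrofanov (2025) allocate coupons using a shadow price that is reset every day. Separately, they study a customer whose reference is the best discount of the last $\ell$ days. When nothing else changes over time, they show that a short "$\ell$-up-1-down" cycle is optimal and can be found in polynomial time.

We show that this theorem does not survive a changing shadow price. Keep their customer model, including reference-monotonicity, and draw the shadow price independently each day from any fixed, non-constant, finite rational distribution. If the $n$ discounts and $\ell$ (in unary) are part of the input, then deciding whether a given long-run average gain is attainable is PSPACE-complete. Under a fair coin, an optimal policy that observes only the shadow prices can need $(n/42\ell^2)^\ell$ memory states, compared with $n\ell$ under a constant shadow price. We complement these bounds with a $(1-\varepsilon)$-approximation running in time $2^{\tilde O(1/\varepsilon^2)}$ times a fixed polynomial. Under the Exponential Time Hypothesis, the exponent must grow polynomially in $1/\varepsilon$.

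## 1 Introduction

A retailer sending daily coupons faces two intertemporal concerns. A generous coupon makes the next few look worse, and the money available for coupons varies from day to day.

Baek et al. [2025] address each concern on its own. Their deployed algorithm, tested on over 20 million customers, offers the discount $v$ that maximizes

$$(1-\lambda_t v)\,q(x,v). \tag{1}$$

Here $q$ is the purchase probability, $x$ is the customer's state, and $\lambda_t$ is a shadow price reflecting the budget on day $t$. This rule responds to the budget but ignores the future. Their theoretical model accounts for the future but has no daily variation. In it, $x$ is the largest discount of the last $\ell$ days, and $q$ is *reference-monotone*, meaning weakly decreasing in $x$. They prove that some optimal policy cycles through distinct prices, holding each increase for $\ell$ days and each decrease for one. This shrinks a Markov Decision Process (MDP) with $n^\ell$ states to one with $n$ states, where $n$ is the number of discounts.

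The natural next step is to maximize the long-run average of (1) for this customer. If the shadow prices are independent, then they add nothing that has to be remembered, so one might expect a small MDP again. We show that there is none.

### 1.1 Problem and Hardness Result (details in Sections 2 and 3)

**A dichotomy.** Let $\lambda_1,\lambda_2,\ldots$ be i.i.d. from a fixed finite rational distribution, each revealed before that day's coupon is chosen. If the distribution is a point mass, then the problem is solvable in polynomial time by Baek et al. *For every other such distribution, it is PSPACE-complete* (Theorem 3.1).

Hardness holds even if better discounts always raise the purchase probability and only inverse-polynomial accuracy is required. It also holds with all discounts between 10% and 20%, when the shadow price is a fair coin flip between two values close to 1.

**Proof technique.** The model leaves little room for a reduction. The customer has no calendar and responds monotonically to a single number, and the shadow price merely tilts the retailer toward higher or lower prices.

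We first use a potential function to make the retailer raise prices along a long ramp. The reference is then exactly the price from $\ell$ days earlier, so the days form $\ell$ interleaved columns. Under a constant shadow price, the best column could be copied into all the others, which is the idea behind $\ell$-up-1-down cycles. A random shadow price breaks this symmetry. It can be profitable to react to it in the last column of a group, where no later day of the group is forced to follow. We use this to split the columns into memory cells. Reversing the order of prices between two rounds then forces all cells to receive a common message, which lets them store and check an assignment to a stochastic formula.

### 1.2 Policy Structure and Approximation (details in Section 4)

**No compact optimal policies.** Hardness alone would leave room for optimal policies that are simple but difficult to find. We exclude this in two ways.

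- Unless PSPACE = MA, optimal policies do not have polynomial-size circuits, even when given the last $\ell$ prices (Corollary 4.1).
- Unconditionally, under a fair coin, an optimal policy that keeps its own record of the past can need $(n/42\ell^2)^\ell$ memory states (Theorem 4.2). For fixed $\ell$, this is within a constant factor of storing the whole window.

**Tightness.** The inverse-polynomial gap cannot be raised to a constant unless P = PSPACE. We give a $(1-\varepsilon)$-approximation whose running time is $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a fixed polynomial (Theorem 4.3). Under the Exponential Time Hypothesis (ETH), this factor cannot be reduced to $2^{(1/\varepsilon)^{o(1)}}$.

### 1.3 Related Work

**Pricing with reference effects.** Nasiry and Popescu [2011] study pricing under peak-end anchoring. Cohen et al. [2020] give an algorithm exponential in the memory length and prove NP-hardness when demand depends on past prices in an unrestricted way. For bounded-memory peak-end demand, Cohen-Hillel et al. [2023] show that high-low promotion planning is polynomial for one item. For several items, they prove strong NP-hardness and give an approximation scheme.

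Our lower bound is for PSPACE, with one item, one customer, and a monotone demand table in two arguments. The closest work is Baek et al. [2025], from which we take the model and the notion of a low point. Their tightness proof also builds a gain function from a prescribed potential.

**Hardness of stochastic optimization.** Stochastic satisfiability is due to Papadimitriou [1985]. Its gap versions come from Shamir [1992] and Condon et al. [1997], and Papadimitriou et al. [2021] use one to prove hardness of online stochastic matching. Their instances provide separate resources for each variable and time-dependent arrivals. Here, both the storage and the clock must be created by the retailer's own prices.

**Borrowed techniques.** Passing information along sorted rows resembles Grid Tiling with $\le$ [Marx and Sidiropoulos, 2014]. Our algorithm locates the steps of a rounded monotone value function by binary search, as in Halman et al. [2009]. It also repeats a finite-horizon plan, a standard device for problems with bounded memory [e.g., Clerici et al., 2024].

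## 2 Model and MDP Formulation

**Model.** An instance has rational discounts $1>v_0>\cdots>v_{n-1}>0$, a memory length $\ell$ written in unary, and a rational table $q(x,v)\in[0,1]$ that is weakly decreasing in $x$. Shadow prices are i.i.d. from a distribution $\Lambda$ with finitely many positive rational values and rational probabilities. We assume that $\lambda v_0\le1$ on its support.

Following Baek et al., we use the language of prices. We call discount $v_p$ *price* $p\in\mathcal P=\{0,\ldots,\bar p\}$, where $\bar p=n-1$. The reference on day $t$ is $r_t=\min\{p_{t-\ell},\ldots,p_{t-1}\}$, with $p_t=\bar p$ for $t\le0$. The retailer sees $\lambda_t$, chooses $p_t$, and gains $g_{\lambda_t}(r_t,p_t)$, where

$$g_\lambda(r,p)=(1-\lambda v_p)\,q(v_r,v_p).$$

Gains lie in $[0,1]$ and are weakly increasing in $r$. Policies may be randomized and history-dependent. The *value* of a policy is the limit superior of its expected average gain, and $\mathsf{OPT}$ is the largest value.

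**MDP formulation.** The state is $s=(s_1\le\cdots\le s_\ell)$, where $s_j$ is the minimum of the last $\ell+1-j$ prices. The reference is $s_1$, and offering $p$ leads to

$$s'=(\min\{s_2,p\},\ldots,\min\{s_\ell,p\},p). \tag{2}$$

Any state $s$ can be reached from anywhere by offering $s_1,\ldots,s_\ell$. The MDP is therefore communicating. By standard theory [Puterman, 2014, Chapters 8–9], it has a stationary optimal policy and a function $\Phi$ satisfying

$$\mathsf{OPT}+\Phi(s)=\mathbb E_\lambda\max_p\big[g_\lambda(s_1,p)+\Phi(s')\big]\qquad\text{for all }s. \tag{3}$$

## 3 Details of Hardness Result

### 3.1 The Dichotomy

If $\Lambda$ is a point mass, then Theorem 4.5 of Baek et al. applies and $\mathsf{OPT}$ is computable in polynomial time. Our main result covers every other case.

**Theorem 3.1.** *Fix any $\Lambda$ as in Section 2 that is not a point mass.*

1. *Given an instance and a rational $\theta$, deciding whether $\mathsf{OPT}\ge\theta$ is PSPACE-complete.*
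2. *For some constant $\alpha$, it is PSPACE-hard to distinguish $\mathsf{OPT}\ge\theta$ from $\mathsf{OPT}\le\theta-n^{-\alpha}$. This holds even if $q(x,v)$ is increasing in $v$, $\ell\le n$, and all numerators and denominators are polynomial in $n$.*

*Part 2 also holds with all discounts in $[0.1,0.2]$ if, instead of being fixed, $\Lambda$ is uniform on $\{1-\delta,1+\delta\}$ for some $\delta\le1/n$ given in the input.*

Membership in PSPACE is proven in Appendix A. For hardness, we reduce from the following problem. A *stochastic formula* is a 3-CNF formula $\Psi(y_1,\ldots,y_N)$ whose variables are set in order. Each variable is either *chosen* by a player who sees the earlier values, or *random* and set by a fair coin. The formula's value is the largest achievable probability of satisfying it.

**Fact 3.2** [Shamir, 1992; see also Condon et al., 1997]. *It is PSPACE-hard to distinguish stochastic formulas of value $1$ from those of value at most $1/2$.*

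Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness. The verifier's final test can be written as a 3-CNF formula whose auxiliary variables are chosen last.

### 3.2 Proof of Theorem 3.1

Lemma 3.4 shows that a promotion instance can simulate a certain finite game. Lemma 3.6 then shows how to program that game.

**Normalizing the shadow price.** Write $\lambda_t=\bar\lambda+\Delta z_t$. Here $\bar\lambda$ is the mean, and the rational $\Delta>0$ is chosen so that the *shock* $z_t$ is always an integer multiple of 3. Thus $\mathbb E z_t=0$, and the largest shock $z^*$ is at least 3. Set

$$Z=\max|z_t|,\qquad c=z^*-1,\qquad \xi_t=\mathbf 1[z_t=z^*],\qquad \pi=\Pr[\xi_t=1]\in(0,1).$$

For $\mu\in\{0,1\}$ we have

$$\mu(z_t-c)\le \xi_t-\mathbf 1[\mu\ne\xi_t]\qquad\text{and}\qquad z_t-2c\le-1. \tag{4}$$

The first inequality is an equality when $\mu=\xi_t$.

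**Definition 3.3.** A *layered game* partitions $\mathcal P$ into consecutive intervals $P_0=\{0\},P_1,\ldots,P_K=\{\bar p\}$, called *layers*. It has an arbitrary rational *bonus* $b(r,p)$ for $(r,p)\in P_{k-1}\times P_k$. It also has an *exposure* $\phi:\mathcal P\to\{0,1\}$ that is weakly increasing on each layer, with $\phi(0)=0$.

There are $K$ rounds of $\ell$ days. On day $j$ of round $k$, the player sees a fresh shock $z$ and picks $p_{k,j}\in P_k$. Each row must be sorted: $p_{k,1}\le\cdots\le p_{k,\ell}$. She receives $b(p_{k-1,j},p_{k,j})+z\phi(p_{k,j})$, where $p_{0,j}=0$. We call $j$ a *column*.

Instead of picking, she may *quit*. She then pays a fine of 1, and the game is completed by always picking the largest price of the current layer.

In the promotion problem, call day $t$ a *start* if $p_{t-1}=0$. Conditional on any history leading to a start, a policy *induces* a strategy for the game. This strategy copies the policy's prices while the game allows them, and quits at the first price that is not allowed.

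**Lemma 3.4.** *Take a layered game, an integer $B\ge\max|b|+Zn$, and a rational $\gamma\in(0,1)$. Let $T=K\ell+1$. One can construct in polynomial time a number $\eta\ge1/\mathrm{poly}(n,\ell,B,1/\gamma)$ and an instance with $n$ discounts, memory $\ell$, and $q$ increasing in $v$, for which the following holds. Call $(2J-1)T/\eta$ the* score *of a policy with value $J$.*

*(a) If a strategy never quits and has expected payoff $w$, then some policy has score at least $w-\gamma$.*

*(b) If all strategies induced by a policy have expected payoff at most $w$, where $|w|\le BT$, then that policy has score at most $w+\gamma$.*

*Proof.* Add to $\phi(p)$ the index of the layer containing $p$. Since shocks have mean zero, no strategy's expected payoff changes. Now $\phi$ is weakly increasing on all of $\mathcal P$, with $0=\phi(0)\le\phi\le n$. Extend $b$ by zero to all other pairs.

**Step 1: enforcing the rules with a monotone gain.** Call the pair $(\bar p,0)$ a *reset*. Let $E$ consist of the reset and all pairs in $\bigcup_k P_{k-1}\times P_k$. A move $p$ from state $s$ is *legal* if $(s_1,p)$ is the reset, or if $(s_1,p)\in E$ and $p\ge s_\ell$.

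By (2), a legal move other than a reset shifts the state and appends $p$. At a start, the state is all zeros. Hence the legal sequences of $T$ moves from a start are exactly the plays of the game followed by a reset, and the reference on day $j$ of round $k$ is $p_{k-1,j}$. Also, from any state, $\ell$ legal moves without a reset raise the reference by one layer. So any $T$ consecutive legal moves include a reset.

Define $H(s)=2\sum_j s_j$ and

$$G(r,p)=2(r-p)-\mathbf 1[(r,p)\notin E]+2(\ell-1)\bar p\cdot\mathbf 1[(r,p)=(\bar p,0)].$$

By (2), $H(s')-H(s)=2(p-s_1)-2\sum_{j\ge2}(s_j-p)^+$. Since $s_1=\bar p$ forces every $s_j=\bar p$, it follows that

$$G(s_1,p)+H(s')-H(s)\ \begin{cases}=0&\text{if the move is legal,}\\ \le-1&\text{otherwise.}\end{cases} \tag{5}$$

Raising $r$ by one, or lowering $p$ by one, raises $G$ by at least 1. Let $M=6BT$. Then $\Gamma=MG+b$ is increasing in $r$ and decreasing in $p$.

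**Step 2: an auxiliary gain.** Consider the daily gain

$$\Gamma(r_t,p_t)+z_t\phi(p_t)=MG(r_t,p_t)+f_t,\qquad\text{where }f_t=b(r_t,p_t)+z_t\phi(p_t). \tag{6}$$

We have $|f_t|\le B$, and $f_t=0$ at a reset. In case (a), alternate between resetting and playing the strategy. By (5), the long-run average of (6) is $w/T$.

In case (b), we claim that this average is at most $w/T$. Fix a horizon $D$, and let $I$ count the illegal moves within it. For each start $t\le D-T+1$, let $X_t$ be the realized payoff of the induced strategy, so that $|X_t|\le BT$. Call the start *clean* if days $t,\ldots,t+T-1$ are all legal. In that case, $X_t$ is the sum of $f$ over these days. We make two observations.

- No other start occurs during a legal play of the game. Hence the intervals of clean starts are disjoint, and distinct unclean starts have distinct first illegal moves. In particular, there are at most $I$ unclean starts.
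- If days $u-T,\ldots,u+T-1$ lie in the horizon and are legal, then one of the first $T$ is a reset. Day $u$ then lies in a clean interval. So at most $2T(I+1)$ days lie outside the clean intervals.

Therefore

$$\sum_{t\le D}\Big(f_t-\frac wT\Big)\le\sum_{\text{starts }t\le D-T+1}(X_t-w)+2BT\cdot I+4BT(I+1).$$

By (5), we also have $\sum_{t\le D}MG(r_t,p_t)\le 2M\ell n-MI$. When we add the two bounds, the terms in $I$ cancel. Whether $t$ is a start is determined before day $t$, so the sum over starts has nonpositive expectation. Dividing by $D$ and letting $D\to\infty$ proves the claim.

**Step 3: realizing the auxiliary gain.** Let $C=\lceil\max|\Gamma|\rceil+n+1$ and $\gamma'=\gamma/(2TZ)$. Set

$$\eta=\min\Big\{\frac{\gamma'}{2C^2},\ \frac{\Delta}{8C\max\{1,\bar\lambda\}}\Big\},\qquad \omega_p=2C-\phi(p)-\frac{\gamma'p}{n}\in[C,2C],$$

$$v_p=\frac{\eta\omega_p}{\Delta+\bar\lambda\eta\omega_p},\qquad q(v_r,v_p)=\frac{1+\eta\Gamma(r,p)}{2(1-\bar\lambda v_p)}. \tag{7}$$

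The $v_p$ are strictly decreasing and lie in $(0,1/4]$. We have $1\le1/(1-\bar\lambda v_p)\le5/4$ and $|\eta\Gamma|\le1/2$, so $q\in[0,1]$. The monotonicity of $\Gamma$ makes $q$ decreasing in its first argument and increasing in its second.

For $\lambda=\bar\lambda+\Delta z$, we have $1-\lambda v_p=(1-\bar\lambda v_p)(1-\eta z\omega_p)>0$. Hence

$$g_\lambda(r,p)=\tfrac12\big(1+\eta\Gamma(r,p)\big)(1-\eta z\omega_p)=\tfrac12-\eta Cz+\tfrac\eta2\big(\Gamma(r,p)+z\phi(p)+e\big),$$

where $e=z\gamma'p/n-\eta z\Gamma(r,p)\omega_p$ satisfies $|e|\le2Z\gamma'=\gamma/T$. The term $\eta Cz$ has mean zero. So every policy's score is within $\gamma$ of $T$ times its average of (6), and Step 2 gives both parts. ∎

**Programming the game.** We assemble games from *stages*. A stage begins and ends on layers whose elements we call *tags*, and the first layer holds the single tag 0. Each stage lists some *permitted* transitions. All other transitions have bonus $-L$, where $L=3Z\ell+1$. Unless stated otherwise, exposures and the bonuses of permitted transitions are zero.

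- **Split$(i)$**, for $1\le i\le N$, is one round. It goes from tags in $\{0,\ldots,N\}$ to a new layer $\{0,\ldots,N\}$. It permits $a\to a$ for every $a$, and also $0\to i$ with bonus $-c$. The new layer has exposure $\mathbf 1[a\ne0]$.
- A **choice stage** goes from tags $A$ to tags $A'$. It is specified by an ordered set $\mathcal M$ of *messages*, an update $u:\mathcal M\times A\to A'$, and a set of *failing* pairs in $\mathcal M\times A$. Its three rounds use the following layers: $\mathcal M\times A$ in lexicographic order, then $\mathcal M\times A$ with the order of $\mathcal M$ reversed, and then $A'$. It permits
$$a\to(\mu,a)\to(\mu,a)\to u(\mu,a),$$
except that the last transition is not permitted for a failing pair.
- A **coin stage** is defined like a choice stage with $\mathcal M=\{0,1\}$, with one change. In its first round, $(\mu,a)$ has exposure $\mu$, and the transition $a\to(\mu,a)$ has bonus $-\mu c/\ell$.

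After the last stage, one round with zero payoffs leads to the layer $\{\bar p\}$.

If a choice or coin stage uses only permitted transitions, then *all columns carry the same message*. Indeed, the first sorted row makes the messages weakly increasing, and the second makes them weakly decreasing.

At the beginning of a split, the columns with tag 0 are $1,\ldots,d$ for some $d\ge0$. The *coin* of the split is the value of $\xi$ on its day $\max\{d,1\}$. The coin of a coin stage is the value of $\xi$ on its first day. Each coin equals 1 with probability $\pi$, independently of everything before its stage.

A stage is played *faithfully* if it uses only permitted transitions and the following conditions hold.

- In a split with $d\ge1$, columns $1,\ldots,d-1$ keep tag 0, and column $d$ leaves tag 0 exactly when the coin is 1.
- In a coin stage, the message equals the coin.

**Example 3.5.** Let $\ell=4$ and $N=2$. Play Split(2), Split(2), Split(1), Split(1) faithfully, with coins $1,0,1,1$. The rows of tags are

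$$0000\to0002\to0002\to0012\to0112.$$

A subsequent choice stage with two messages orders its first two layers as follows, writing the message first:

$$00<01<02<10<11<12,\qquad\quad 10<11<12<00<01<02.$$

The row $(00,01,11,12)$ mixes messages. It is sorted in the first layer but not in the second, so it cannot be copied. The row $(10,11,11,12)$ is sorted in both.

**Lemma 3.6.** *Let $W$ be $\pi$ times the total number of splits and coin stages. Every strategy has expected payoff at most*

$$W-\Pr[\text{the player quits or some stage is unfaithful}].$$

*If there are at most $\ell$ splits, then a strategy that is always faithful and never quits has expected payoff $W$.*

*Proof.* Condition on the history before a stage, and let $z_1,\ldots,z_\ell$ be the shocks of its first round. In each case below, we define a variable $Y$ with $|Y|\le2Z\ell$ that equals the stage's payoff whenever all transitions are permitted. If some transition is not permitted, then the payoff is at most $Z\ell-L\le Y-1$.

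**Case 1: choice stage.** Take $Y=0$.

**Case 2: coin stage.** Let $\mu$ be the first column's message in the first round, and take $Y=\mu(\sum_jz_j-c)$. The shocks $z_2,\ldots,z_\ell$ are independent of $\mu$. So (4) gives

$$\mathbb EY=\mathbb E[\mu(z_1-c)]\le\pi-\Pr[\mu\ne\xi_1].$$

**Case 3: split.** Let $\tau$ be the first column $j\le d$ to leave tag 0, with $\tau=d+1$ if there is none. Since the row is sorted, all of the columns $\tau,\ldots,d$ leave tag 0. Take

$$Y=\sum_{j=\tau}^d(z_j-c)+\sum_{j>d}z_j.$$

If $d=0$, then $\mathbb EY=0\le\pi$. Otherwise, because the event $\{\tau<j\}$ is independent of $z_j$,

$$\mathbb EY=\mathbb E\big[\mathbf 1[\tau\le d]\,\big(z_\tau-c(d-\tau+1)\big)\big].$$

When $\tau<d$, the integrand is at most $-1$ by (4). When $\tau\ge d$, it equals $\mu(z_d-c)$ with $\mu=\mathbf 1[\tau=d]$. Applying (4) again,

$$\mathbb EY\le\pi-\Pr[\tau<d\text{ or }\mu\ne\xi_d].$$

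Thus each stage earns, in expectation, at most its share of $W$ minus the probability that it is unfaithful. These bounds also apply to the moves made after quitting. Summing them and subtracting the fine proves the first statement.

Under faithful play with at most $\ell$ splits, every split has $d\ge1$. All the bounds are then equalities, which proves the second statement. ∎

**Completing the proof of Theorem 3.1.** Take a stochastic formula $\Psi$ on $N\ge2$ variables. Choose a positive integer $R=O(\log N)$ such that $N(1-\pi)^R\le1/8$ and $N|1-2\pi|^R\le1/8$. Let $\ell=NR$. The game has three phases.

1. *Create cells.* For $i=N,N-1,\ldots,1$, run Split$(i)$ $R$ times. The columns that end with tag $i$ form *cell* $i$. From now on, tags are pairs $(i,\sigma)$ ordered by $i$ first. The *content* $\sigma$ is a bit, initially 0, and no update changes $i$.
2. *Assign variables.* For $i=1,\ldots,N$, run one choice stage with messages $\{0,1\}$ if $y_i$ is chosen, and $R$ coin stages if $y_i$ is random. Each update adds the message modulo 2 to the content of cell $i$.
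3. *Check clauses.* For each clause, run a choice stage whose messages are its literals and whose update changes nothing. A literal fails with tag $(i,\sigma)$ if it involves $y_i$ and is false when $y_i=\sigma$.

Faithful splits keep the rows sorted, because all nonzero tags present during Split$(i)$ are at least $i$. Afterwards, under faithful play, all columns in a cell share one tag, so any common message keeps the rows sorted. The only possible obstacle to faithful play is therefore a failing pair.

*Suppose $\Psi$ has value 1.* Then the player can satisfy it for every outcome of the random variables. She sends her chosen values in Phase 2 and a true literal of each clause in Phase 3. This is always faithful, so she earns $W$.

*Suppose $\Psi$ has value at most $1/2$.* Fix any strategy. If $y_i$ is chosen, define it as the message on the first day of its stage. If it is random, define it as the parity of its $R$ coins. This parity is independent of everything before those stages, and it equals 1 with probability within $|1-2\pi|^R/2$ of $1/2$.

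Consider the value of the remaining formula as the $y_i$ are fixed in order. It cannot increase at a chosen variable. At a random variable, its expectation increases by at most $|1-2\pi|^R/2$. Hence $\Pr[\Psi(y)\text{ is true}]\le9/16$.

With probability at least $7/8$, every $i$ has a split whose coin is 1. So with probability at least $1/4$, this happens and $\Psi(y)$ is false. On that event, the play cannot be faithful throughout. If it were, every cell $i\ge1$ would be nonempty and hold $y_i$, and every message for a false clause would fail in some column. By Lemma 3.6, the expected payoff is at most $W-1/4$.

Now apply Lemma 3.4 with $B=L+Zn$ and $\gamma=1/16$. The optimal score is at least $W-1/16$ in the first case and at most $W-3/16$ in the second. The corresponding gap in $\mathsf{OPT}$ is $\eta/(16T)$. The game has polynomial size, with $\ell,K\le n$ and bonuses in $\frac1\ell\mathbb Z$. So the gap is at least $n^{-\alpha}$ for a constant $\alpha$, and the numbers in (7) have polynomially bounded numerators and denominators.

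For the last sentence of the theorem, build the game for fair shocks $z=\pm3$. In Step 3, take $\bar\lambda=1$ and $\Delta=4\gamma'/C$. Then $\Delta=8\eta C$, so

$$v_p=\frac{\omega_p}{8C+\omega_p}\in\Big[\frac19,\frac15\Big]\qquad\text{and}\qquad\delta=3\Delta=\frac{2\gamma}{TC}\le\frac1n.\qquad∎$$

## 4 Consequences for Policy Structure; Tightness

A *circuit policy* is a Boolean circuit mapping the last $\ell$ prices and today's shadow price to today's price. Any $\ell$-up-1-down cycle can be run by a circuit policy of polynomial size. Recall that MA is the analogue of NP with a randomized verifier.

**Corollary 4.1.** *Fix a non-constant $\Lambda$. If every instance has an optimal circuit policy of polynomial size, then* PSPACE = MA.

*Proof.* We verify the instances of Theorem 3.1(2). The certificate is a circuit together with $\ell$ past prices. The verifier estimates by simulation the expected average gain over the next $D=\lceil2\ell n^\alpha\rceil$ days.

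If $\mathsf{OPT}\ge\theta$, then an optimal circuit averages at least $\theta$ over $D$ days from some list of past prices. Otherwise its long-run value would be below $\theta$.

Conversely, no certificate earns more than $(D+\ell)\mathsf{OPT}$ in total, since a policy could repeatedly offer the $\ell$ prices and then run the circuit for $D$ days. If $\mathsf{OPT}\le\theta-n^{-\alpha}$, the average is thus at most $\theta-n^{-\alpha}/2$. Polynomially many simulations distinguish the two cases. ∎

Our next bound needs no complexity assumption. A *controller with $S$ states* is a policy that carries one of $S$ memory states from day to day. It chooses its price and next memory state using the current memory state, the date, today's shadow price, and fresh random bits. It has no other input, so it must track the reference itself if it needs it.

By Section 2, $\binom{n+\ell-1}{\ell}\le n^\ell$ states always suffice for optimality. For constant $\Lambda$, the theorem of Baek et al. reduces this to $n\ell$.

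**Theorem 4.2** (proven in Appendix B). *Fix $\Lambda$ uniform on two distinct values.*

1. *For every $\ell$, there are instances with arbitrarily large $n$ in which every optimal controller has at least $(n/42\ell^2)^\ell$ states.*
2. *There is a constant $\beta>0$ such that, for all sufficiently small $\varepsilon$, some instance with $n,\ell\le1/\varepsilon$ requires at least $2^{(1/\varepsilon)^\beta}$ states to earn $(1-\varepsilon)\mathsf{OPT}$.*

Finally, we show that any fixed accuracy is attainable efficiently.

**Theorem 4.3** (proven in Appendix C). *Given an instance, $\Lambda$, and $\varepsilon\in(0,1/2)$, one can compute a number in $[(1-\varepsilon)\mathsf{OPT},\mathsf{OPT}]$ and run a policy earning at least that number. The computation, and each daily decision, takes time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a fixed polynomial in the input size.*

Applied to formulas with no random variables, our reduction maps 3-SAT to instances of polynomial size with an inverse-polynomial gap. Replacing the factor in Theorem 4.3 by $2^{(1/\varepsilon)^{o(1)}}$ would therefore solve 3-SAT in subexponential time. Under ETH, the cost of approximating $\mathsf{OPT}$ to accuracy $\varepsilon$ is thus $2^{(1/\varepsilon)^{\Theta(1)}}$ times a polynomial.

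## 5 Conclusion

Among finite i.i.d. distributions of shadow prices, the theorem of Baek et al. already covers every case that is solvable exactly in polynomial time, unless P = PSPACE. One fair coin a day can restore the full exponent of the state space that their theorem removes.

These are worst-case results for long discount menus and an exogenous shadow price. With five discounts and $\ell=7$, the MDP of Section 2 has only 330 states. Small fluctuations also cost little. If $\lambda_t=1\pm\delta$ is a fair coin flip and discounts are at most 20%, then every gain is at most $1+\delta/4$ times its mean. The best $\ell$-up-1-down cycle therefore earns at least $\mathsf{OPT}/(1+\delta/4)$. Our approximation scheme relies on the shadow prices being i.i.d., and we leave open whether one exists for Markovian shadow prices.

## A Proof of Membership in PSPACE

As in Baek et al., call day $t$ a *low point* if $p_t\le r_t$. After a low point, the state is $(p_t,\ldots,p_t)$.

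Suppose that days $t,\ldots,t+\ell-1$ contain no low point. Then the reference never falls during these days, and all their prices exceed $r_t$. Hence $r_{t+\ell}>r_t$. Since any day with reference $\bar p$ is a low point, time divides into *epochs* of at most $n\ell$ days. Each epoch begins in a constant state and ends at the next low point.

Consider minimizing $\rho$ over $(\rho,h)\in\mathbb R\times\mathbb R^{\mathcal P}$ subject to

$$h(r)\ge\mathbb E\Big[\sum_{t\in\text{epoch}}\big(g_{\lambda_t}(r_t,p_t)-\rho\big)+h(\text{last price of the epoch})\Big] \tag{8}$$

for every $r$ and every deterministic strategy for an epoch beginning at $(r,\ldots,r)$.

If $(\rho,h)$ is feasible, then summing (8) over successive epochs shows that no policy has value above $\rho$. Conversely, summing (3) over one epoch shows that $\rho=\mathsf{OPT}$ and $h(r)=\Phi(r,\ldots,r)$ are feasible. So the minimum is $\mathsf{OPT}$.

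This is a linear program in $n+1$ variables. Its coefficients have polynomial bit length, because epochs have polynomial length. It therefore has an optimal solution of polynomial bit length, regardless of the number of constraints [Schrijver, 1986, Chapter 10].

Enumerate all candidates $(\rho,h)$ of that length. For each one, maximize the right side of (8) by depth-first backward induction, which has depth at most $n\ell$. The smallest feasible $\rho$ is $\mathsf{OPT}$, and the computation uses polynomial space. ∎

## B Proof of Theorem 4.2

Here $\pi=1/2$. Take positive integers $N,R,k$, and let $\ell=NR$. Create cells as in Phase 1 of Section 3.2, but let their contents be bit strings, initially empty. Then run two phases.

- *Write.* For $h=1,\ldots,k$ and $i=1,\ldots,N$, run a coin stage in which cell $i$ appends the message to its content.
- *Read.* For the same pairs $(h,i)$ in reverse order, run a choice stage with messages $\{0,1\}$. The message fails at cell $i$ unless it equals the last bit of that cell's content. The update deletes this bit.

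Each tag layer includes only contents of the length that the cell has at that point. A stage with index $h$ thus adds at most $5(N+1)2^h$ prices, and

$$2^k\le n\le2+NR(N+1)+20N(N+1)2^k. \tag{9}$$

A player who remembers all the coins can always be faithful, and so earns $W$.

Now take a controller with $S\le2^{Nk}$ states and any strategy that it induces. Let $\mathcal A$ be the event that every $i$ has a split whose coin is 1. Given $\mathcal A$, the coins $y\in\{0,1\}^{Nk}$ of the writing phase are uniform.

Let $\hat y$ list the messages that the controller's prices name on the first days of the corresponding reading stages. Use 0 when such a price lies in the wrong layer. Then $\hat y$ is determined by the memory state after the writing phase, together with later shocks and random bits. These later variables are independent of $(y,\mathcal A)$. Once they are fixed, $\hat y$ has at most $S$ possible values. Hence

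$$\Pr[\hat y=y\mid\mathcal A]\le S2^{-Nk}.$$

If $\mathcal A$ occurs and $\hat y\ne y$, then the strategy quits or is unfaithful. By Lemmas 3.6 and 3.4, the controller's score falls short of the optimal score by at least

$$\Pr[\mathcal A]\,(1-S2^{-Nk})-2\gamma. \tag{10}$$

**Part 1.** Take $N=\ell$, $R=1$, and $\gamma=2^{-\ell(k+1)}/3$. Then $\Pr[\mathcal A]=2^{-\ell}$, so (10) is positive whenever $S<2^{\ell k}$. By (9), $n\le42\ell^22^k$, which gives $2^{\ell k}\ge(n/42\ell^2)^\ell$. Letting $k$ grow makes $n$ arbitrarily large.

**Part 2.** Take $k=1$, $R=\lceil\log_2(2N)\rceil$, and $\gamma=1/16$. Then $\Pr[\mathcal A]\ge1/2$, so (10) is at least $1/8$ whenever $S\le2^{N-1}$. Such a controller loses at least $\eta/(16T)$ in value. For some constant $\alpha'$ and all $N\ge2$, this loss exceeds $N^{-\alpha'}$, and $n,\ell\le N^{\alpha'}$. Since $\mathsf{OPT}\le1$, taking $N=\lfloor\varepsilon^{-1/\alpha'}\rfloor$ proves the claim with $\beta=1/(2\alpha')$. ∎

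## C Proof of Theorem 4.3

Set

$$\kappa=\lceil4/\varepsilon\rceil,\qquad m=\lceil\ell/\kappa\rceil,\qquad a=\lfloor(\ell+1)/m\rfloor-1,\qquad D=\kappa(a+1).$$

Then $1\le a\le\kappa$ and

$$m-1\le\ell-am\le2m-2\le2\ell/\kappa. \tag{11}$$

**A block relaxation.** Consider $D$ blocks of $m$ days. Let the reference be the lowest price offered so far in the current block and the previous $a$ blocks, or $\bar p$ if there is none. Let $V$ be the optimal expected total gain in this problem.

By (11), this reference looks back at most $\ell$ days, so it is at least the true reference. By reference-monotonicity, no policy earns more than $V$ in expectation over any $Dm$ consecutive days. Hence $\mathsf{OPT}\le V/(Dm)$.

**Implementing a block strategy.** After every $(a+1)$-th block, insert $\ell-am$ days at price $\bar p$. At the end, insert $\ell$ more such days and start over.

Exactly $\ell$ days now separate block $i$ from block $i+a+1$. So the true reference is always at least the block reference. The shadow prices on the block days are still i.i.d., and the inserted days have nonnegative gains.

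One repetition takes $\kappa(\ell+m)+\ell\le(\kappa+1)(\ell+m)$ days, while $Dm\ge(\kappa-2)(\ell+m)$ by (11). A block strategy earning at least $(1-1/\kappa)V$ therefore gives a policy of value at least

$$\Big(1-\frac1\kappa\Big)\frac{\kappa-2}{\kappa+1}\,\mathsf{OPT}\ge(1-\varepsilon)\mathsf{OPT}. \tag{12}$$

**Rounding the value function.** For $F:\mathcal P\to\mathbb R$, let $\mathcal T_rF$ be the maximum expectation of one block's total gain plus $F$ of its lowest price, when the earlier blocks contribute reference $r$. This quantity and a maximizing strategy are computable in polynomial time, by dynamic programming over the day and the running minimum. Moreover, $\mathcal T_rF$ is weakly increasing in $r$ and in $F$, and adding a constant to $F$ adds the same constant to $\mathcal T_rF$.

Let $U=\mathcal T_{\bar p}0$. Each block earns at most $U$ in expectation, and $U\le V$. If $U=0$, then $\mathsf{OPT}=0$ and we are done. Otherwise let $\zeta=U/(\kappa D)$ and $\hat V_{D+1}=0$, and define

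$$\hat V_i(w_1,\ldots,w_a)=\zeta\Big\lfloor\zeta^{-1}\,\mathcal T_{\min_j w_j}\hat V_{i+1}(w_2,\ldots,w_a,\cdot)\Big\rfloor.$$

Here $w_1,\ldots,w_a$ are the lowest prices of the previous $a$ blocks, oldest first. Backward induction gives three properties.

- $\hat V_i$ is weakly increasing in each coordinate, with values in $\{0,\zeta,\ldots,\kappa D^2\zeta\}$.
- Each rounding loses at most $\zeta$, so $\hat V_1(\bar p,\ldots,\bar p)\ge V-D\zeta\ge(1-1/\kappa)V$.
- Playing the maximizing strategy in each block earns at least $\hat V_1(\bar p,\ldots,\bar p)$.

We run this strategy, and output $\hat V_1(\bar p,\ldots,\bar p)$ divided by the length of one repetition. By the calculation in (12), this number lies in the required interval.

**Running time.** We evaluate $\hat V_i$ recursively without tabulating it. The function $\hat V_{i+1}(w_2,\ldots,w_a,\cdot)$ is monotone and takes at most $\kappa D^2+1$ values. Binary search therefore determines it completely using $O(\kappa D^2\log n)$ evaluations.

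The recursion has depth $D$, so it solves $(O(\kappa D^2\log n))^D$ one-block problems. Since $(\ln n)^D\le D!\,n$ and $D=O(\varepsilon^{-2})$, this count is at most $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}\,n$. The policy repeats this computation at the beginning of each block. ∎
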